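# Sobolev Training in High Dimensions: Exact Errors of Random Feature Models at Every Polynomial Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Many models are fitted to the gradients of a target function as well as to its values. The existing high-dimensional theory of this practice at finite width relies on the replica method, and it requires each gradient to be compressed to a bounded number of coordinates. We give a rigorous solution for uncompressed gradients. For random feature ridge regression on the sphere, we compute the limiting training error and the limiting test errors of values and gradients. The result holds for arbitrary targets with square-integrable gradient, whenever the width $N$ and the sample size $n$ grow as powers of the dimension $d$. Gradient data remove the double descent peak at $N=n$ and create one at $N=nd$. When $n/d$ tends to a constant in $(0,1)$, a second peak can form at $N=nd-n^2/2$, because Hessians are symmetric. For compressed gradients, we prove a conditional Gaussian universality theorem of the kind that the replica analysis assumes.

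## 1. Introduction

In many applications a label arrives together with its gradient. Molecular simulations return forces along with energies (Chmiela et al., 2017), and a network that is being distilled can be differentiated at little extra cost. Adding the gradient residuals to the loss is known as Sobolev training (Czarnecki et al., 2017).

For regression on values alone, random feature models have provided an exact account of how width, sample size and regularization determine the test error. Fisher et al. (2025) began the corresponding theory for Sobolev training, with $n$, $N$ and $d$ proportional. They identify two limitations of their analysis. It is not rigorous, since it uses replicas and a Gaussian universality hypothesis that rests partly on numerical evidence. It also needs the gradients to be projected onto a subspace of fixed dimension. The error of a finite-width model trained on full gradients has thus remained unknown.

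The obstacle is that each sample now contributes a block of $d$ dependent equations, whereas the usual methods remove one equation, or boundedly many, at a time. We instead remove neurons first and then use rotational symmetry to handle the blocks.

### 1.1. Our Contributions

1. We derive exact limits for the training and test errors of Sobolev training with full gradients, at all polynomial scalings of width and sample size (Theorem 1).
2. We find the spectrum of the gradient covariance on each space of spherical harmonics. It is Marchenko–Pastur in every degree except two (Proposition 1).
3. We show that the gradient loss regularizes narrow models and can produce two separate peaks in wide ones (Sec. 6).
4. We prove conditional Gaussian universality and concentration for the sketched model of Fisher et al. (Theorem 2).

### 1.2. Related Work

Hall and Yatchew (2007) showed that derivative data can improve nonparametric rates, and Brogat-Motte et al. (2026) give rates for kernel methods with differential observations. Cocola and Hand (2020) proved that Sobolev training of wide networks converges. These results do not give exact errors as a function of width. The closest work is that of Fisher et al. (2025), described above.

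Without gradients, Mei and Montanari (2022) solved the proportional regime, and Ghorbani et al. (2021) and Mei et al. (2022) found the plateaus between polynomial scales. The transitions between plateaus were computed for kernels by Misiakiewicz (2022) and Xiao et al. (2022), and for random features by Hu et al. (2024). Theorem 1 is the counterpart of the last result for gradient data. Other mechanisms for multiple peaks are described by d'Ascoli et al. (2020) and Meng et al. (2024).

Several of our tools come from this literature. Our resolvent lemma adapts the leave-one-out method of Louart et al. (2018) to blocks and to spiked covariances. The effective ridge that it produces appears in Jacot et al. (2020) and Defilippis et al. (2024). We replace the high-degree part of a Gram matrix by its diagonal, as El Karoui (2010) did for kernel matrices and Adlam and Pennington (2020) did for Hadamard products of derivative features. We read off the test error from a perturbed objective, as in Hu and Lu (2023).

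## 2. Preliminaries

### 2.1. Problem Setup and Notation

The inputs $x_1,\dots,x_n$ are independent and uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$. We write $\nabla$ for the gradient along this sphere, and $\|\cdot\|$ for the $L^2$ norm of a function or the norm of an operator. The labels are
$$y_i=f_*(x_i)+\varepsilon_i,\qquad y_i'=\nabla f_*(x_i)+\varepsilon_i'.$$
The noise terms are independent centered Gaussians. Each $\varepsilon_i'$ is isotropic in the tangent space, and $\mathbb E\varepsilon_i^2=\nu_0$, $\mathbb E|\varepsilon_i'|^2=\nu_1$. There are $m_0=n$ value equations and $m_1=n(d-1)$ gradient equations.

Let $\mathcal Y_k$ be the space of spherical harmonics of degree $k$, with projection $P_k$. Its dimension $B_k$ increases with $k$, and $B_k\sim d^k/k!$ for fixed $k$. We have
$$\|\nabla f\|^2=\sum_k e_k\|P_kf\|^2,\qquad e_k=k(k+d-2)/d .$$

### 2.2. Sobolev Ridge Regression

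Draw $w_1,\dots,w_N$ independently from the unit sphere. Put $\sigma_w(x)=\sigma(w\cdot x)$ and $f_a=\sum_j a_j\sigma_{w_j}$. Fix $\tau,\gamma>0$ and set $M=\min(N,m_1)$. The predictor $\hat f=f_{\hat a}$ minimizes
$$\frac1n\sum_{i=1}^n\Big[(f_a(x_i)-y_i)^2+\tau|\nabla f_a(x_i)-y_i'|^2\Big]+\frac{\gamma N}{M}|a|^2.\tag{1}$$
The training error $E_{\rm train}$ is the expectation of the first term at $\hat a$. The test errors are
$$E_0=\mathbb E\|\hat f-f_*\|^2,\qquad E_1=\mathbb E\|\nabla\hat f-\nabla f_*\|^2 .$$

**Assumption 1.** For some $c,s>0$, we have $d^c\le n,N\le d^{1/c}$ and $M\asymp d^s$. The limits
$$\psi=\lim M/N,\qquad \phi_0=\lim M/m_0\in[0,\infty],\qquad\phi_1=\lim M/m_1$$
exist. If $s$ is an integer, so does $\theta=\lim M/B_s$.

**Assumption 2.** The activation $\sigma$ is Lipschitz and not affine, and $\sigma'$ is Lipschitz between finitely many jumps. The orthonormal Hermite coefficients of $\sigma$ satisfy $\mu_k\ne0$ for $k<s$.

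ReLU qualifies for $s\le3$, and a generically shifted ReLU qualifies for every $s$. The activation enters through three numbers,
$$\zeta=\mu_s^2,\qquad \eta_0=\sum_{k>s}\mu_k^2,\qquad\eta_1=\sum_{k>s}k\mu_k^2 .$$
Both $\eta_0$ and $\eta_1$ are positive, since $\sigma$ is not a polynomial.

**Assumption 3.** The norms $\|f_*\|$ and $\|\nabla f_*\|$ are bounded in $d$, and the following limits exist:
$$\zeta^*=\lim\|P_sf_*\|^2,\qquad\eta_0^*=\lim\|P_{>s}f_*\|^2,\qquad\eta_1^*=\lim\|\nabla P_{>s}f_*\|^2.$$

If $s$ is not an integer, we set $\zeta=\zeta^*=0$.

## 3. Three Scales of Width

Counting equations suggests where transitions should occur. The value term of (1) has rank at most $n$, which singles out $N=n$. The gradient term has rank at most $n(d-1)$, which singles out $N\approx nd$.

A third scale is less visible. The Euclidean gradient of a quadratic form $x^\top Hx$ is $2Hx$, and the symmetry of $H$ forces $x_j\cdot Hx_i=x_i\cdot Hx_j$. For $n<d$, the gradients therefore carry only about $nd-n^2/2$ independent equations on the quadratic part of the model. This is the classical defect of quadrics in Hermite interpolation (Brambilla and Ottaviani, 2008). Sec. 6 determines what happens at each of these widths.

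## 4. Overview of Techniques

The first difficulty is the size of the blocks. Once the inputs are fixed, however, each neuron contributes one independent vector, whose quadratic forms concentrate. A finite-width model then has asymptotically the same optimal objective as a kernel method with a larger ridge $\kappa$ (Sec. S1).

The second difficulty is the kernel matrix of values and gradients, which we split by harmonic degree. Degrees below $s$ have negligible rank. Degrees above $s$ are diagonal up to a small Frobenius error. Degree $s$ leaves a sum of independent projections, whose expected resolvent is a scalar by symmetry (Secs. S2 and S3).

The last difficulty is extracting the test error. We add $t$ times the test error to the objective and differentiate at $t=0$. This step is not uniform in $d$ for the lowest degrees, because gradients do not see constants. We bound the error in those degrees through a dual regression in which the neurons act as samples (Sec. S4).

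## 5. Asymptotic Training and Test Error

All proofs are in the Supplemental Material. For integer $s$, define operators $S_0,S_1$ on $\mathcal Y_s$ by
$$\langle f,S_0f\rangle=\frac1n\sum_if(x_i)^2,\qquad\langle f,S_1f\rangle=\frac1{ne_s}\sum_i|\nabla f(x_i)|^2 .$$
Let $\mathrm{MP}(y)$ be the Marchenko–Pastur law with mean $1$ and variance $y$, including any atom at zero.

**Proposition 1.** Let $s$ be an integer, $q\in\{0,1\}$ and $\phi_q<\infty$. The spectral distribution of $S_q$ converges weakly in probability to a law $\rho_q$. If $(s,q)\neq(2,1)$, then $\rho_q=\mathrm{MP}(\phi_q/\theta)$. For $s=2$, the law $\rho_1$ is that of the average of two independent $\mathrm{MP}(2\phi_1/\theta)$ variables.

The case $q=0$ is known (Misiakiewicz, 2022; Xiao et al., 2022).

Let $\lambda_0\sim\rho_0$ and $\lambda_1\sim\rho_1$ be independent, and put $\tau_0=1$, $\tau_1=\tau$. Fix $r\in\{0,1\}$ according to the test error of interest. For $\kappa>0$ and $t\ge0$, define
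$$b_q=\frac{\kappa}{\kappa+\phi_q\tau_q\eta_q},\qquad u=ts^r+b_0\lambda_0+\tau s\,b_1\lambda_1,$$
$$\chi=\mathbb E\frac{\kappa u}{\kappa+\theta\zeta u},\qquad \pi_q=b_q-\phi_q\tau_qs^q\zeta\, b_q^2\;\mathbb E\frac{\lambda_q}{\kappa+\theta\zeta u}.\tag{2}$$
If $\phi_0=\infty$, set $b_0=\pi_0=0$. If $s$ is not an integer, set $\chi=0$ and $\pi_q=b_q$. Finally, let
$$J(\kappa,t)=\zeta\chi+\sum_{q}\tau_q\eta_q\pi_q+t\eta_r,\qquad J^*(\kappa,t)=\zeta^*\chi+\sum_{q}\tau_q(\eta_q^*+\nu_q)\pi_q+t\eta_r^*.\tag{3}$$

**Theorem 1.** Under Assumptions 1–3, the equation $\kappa=\gamma+\psi J(\kappa,0)$ has a unique positive solution, and $1-\psi\partial_\kappa J\ge\gamma/\kappa$ there. With all functions evaluated at $(\kappa,0)$, as $d\to\infty$,
$$E_{\rm train}\to J^*-\frac{\gamma\,\partial_\kappa J^*}{1-\psi\,\partial_\kappa J},\qquad E_r\to\partial_tJ^*+\frac{\psi\,\partial_\kappa J^*\,\partial_tJ}{1-\psi\,\partial_\kappa J}.\tag{4}$$

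**Remark 1.** The target is deterministic and need not be a ridge function. It enters only through $\zeta^*,\eta_0^*,\eta_1^*$.

We next consider the sketched model of Fisher et al. (2025). There $n\asymp N\asymp d$, the inputs are $\mathcal N(0,I_d)$, and $w_*,w_1,\dots,w_N$ are $\mathcal N(0,I_d/d)$. The target is $f_*(x)=\sigma_*(w_*\cdot x)$. A fixed number of directions $v_1,\dots,v_p\sim\mathcal N(0,I_d)$ is shared by all samples. One observes $f_*(x_i)$ and the Euclidean derivatives $v_l\cdot\nabla f_*(x_i)$, with centered Gaussian noise of fixed covariance.

Let $\Xi_i$ be the $(N+1)\times(p+1)$ matrix whose columns list the $N$ features and the label of each observation at $x_i$. The derivative columns are multiplied by $\sqrt\tau$. The objective is
$$\frac1n\sum_i|\Xi_i^\top(a,-1)|^2+\lambda|a|^2,\qquad\lambda\asymp1.$$
Let $\mathcal F$ be the σ-field generated by the weights and directions. The *Gaussian model* replaces the $\Xi_i$ by conditionally independent Gaussian matrices with the same mean and covariance given $\mathcal F$.

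**Theorem 2.** Let $\sigma$ have the regularity of Assumption 2, and let $\sigma_*,\sigma_*'$ grow at most polynomially. Let $\mathcal E(a)$ be either $\|f_a-f_*\|^2$ or $\sum_l\|v_l\cdot\nabla(f_a-f_*)\|^2$. There is an $\mathcal F$-measurable $\bar{\mathcal E}$ such that $\mathcal E(\hat a)-\bar{\mathcal E}\to0$ in probability, both in the sketched model and in the Gaussian model.

**Remark 2.** Theorem 2 matches exact conditional moments. We do not rederive the low-dimensional fixed point system that Fisher et al. obtain after further simplifications.

## 6. Test Error in Limiting Cases

Throughout this section, the limit $\gamma\to0$ is taken after $d\to\infty$.

### 6.1. Small Width Limit

Let $N\ll nd$, which includes the proportional regime $N\asymp n\asymp d$. Then $\psi=1$, $\phi_1=0$ and $\pi_1=1$, so
$$\kappa=(\gamma+\tau\eta_1)+\zeta\chi+\eta_0\pi_0 .$$
The unresolved part of the gradient features thus adds $\tau\eta_1$ to the ridge. The function $J-\tau\eta_1$ is nonnegative and concave in $\kappa$ (Sec. S3), which gives $1-\partial_\kappa J\ge\tau\eta_1/\kappa$. Hence the errors stay bounded as $\gamma\to0$, even at $N=n$. The gradient noise $\nu_1$ drops out of both test errors.

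### 6.2. Ridgeless Limit: Non-Integer Scales

Let $N\asymp nd$ and $s\notin\mathbb N$. Then $J=\tau\eta_1b_1+t\eta_r$, and $\kappa\to\tau\eta_1(1-\phi_1)$ as $\gamma\to0$. Eqn. (4) becomes
$$E_r\to\eta_r^*+(\eta_1^*+\nu_1)\,\frac{\eta_r}{\eta_1}\,\lim\frac{\min(N,nd)}{|N-nd|}.$$
The divergence sits at $N=nd$. It is driven by the gradient noise and the unresolved gradient of the target. The noise in the values plays no role.

### 6.3. Ridgeless Limit: Quadratic Width

Let $n/d\to\alpha\in(0,1)$ and $N/d^2\to\beta>0$, so that $s=2$. Take a single neuron $\sigma_{w_*}$ as the target, without noise. Then $J^*=J$, and $E_0\to\partial_tJ/(1-\psi\partial_\kappa J)$.

Put $h=\phi_1\tau\eta_1$ and $z=2\tau\theta\zeta\lambda_1$. By Proposition 1, $z$ vanishes with probability $(1-\alpha)^2$. The numerator is bounded above and below:
$$\partial_tJ=\eta_0+\zeta\,\mathbb E\frac{(\kappa+h)^2+hz}{(\kappa+h+z)^2}\in\big[\zeta(1-\alpha)^2,\ \zeta+\eta_0\big].$$

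For the denominator, let $\omega$ be half the law of $z$ restricted to $z>0$, plus an atom of mass $\alpha^2/2$ at zero. The first part has mass $\beta_*=\alpha-\alpha^2/2$. With $\ell(z)=(h+z)/(\kappa+h+z)$, eqns. (2) and (3) give
$$1=\frac\gamma\kappa+\frac1\beta\int\ell\,d\omega,\qquad 1-\psi\partial_\kappa J=\frac\gamma\kappa+\frac1\beta\int\ell(1-\ell)\,d\omega .$$
Let $\gamma\to0$. For $\beta>\alpha$ the denominator is at least $1-\alpha/\beta$. At $\beta=\alpha$ we have $\ell\to1$, and the error diverges.

For $\beta<\alpha$, the limiting $\kappa$ is the positive root of $\int\ell\,d\omega=\beta$. Now let $\eta_1\to0$ while $\zeta$ tends to a positive limit. This happens if $\sigma$ equals $1+x+x^2$ on a growing interval and is continued linearly outside it.

- If $\beta<\beta_*$, then $\kappa$ has a positive limit, and so does the denominator.
- If $\beta_*\le\beta<\alpha$, then $\kappa\to0$. Thus $\ell(z)\to1$ for $z>0$, and $\ell(0)\to(\beta-\beta_*)/(\alpha-\beta_*)$. The denominator tends to zero exactly when $\beta=\beta_*$.

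The error at $\beta_*$ therefore grows without bound, while it stays bounded at each other $\beta\ne\alpha$. For a nearly quadratic activation and a small ridge, the learning curve has two separate peaks, near $N=nd-n^2/2$ and $N=nd$.

## 7. Conclusion

We have determined the errors of random feature models trained on full gradients at all polynomial scalings, and have proved Gaussian universality for sketched gradients. The gradient loss regularizes a narrow model and moves the interpolation peak to width $nd$, where the symmetry of second derivatives can split it in two. Theorem 1 concerns expected errors, spherical inputs and a positive ridge. Anisotropic inputs, exact interpolation and trained features remain open.

## References

- Adlam, B. and Pennington, J. The neural tangent kernel in high dimensions: Triple descent and a multi-scale theory of generalization. ICML, 2020.
- Beckner, W. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. PNAS, 1992.
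- Brambilla, M. C. and Ottaviani, G. On the Alexander–Hirschowitz theorem. J. Pure Appl. Algebra, 2008.
- Brogat-Motte, L., Bona-Pellissier, J., Meanti, G. and Rosasco, L. Fast learning rates for physics-informed kernel methods. arXiv:2609.18901, 2026.
- Chmiela, S. et al. Machine learning of accurate energy-conserving molecular force fields. Science Advances, 2017.
- Cocola, J. and Hand, P. Global convergence of Sobolev training for overparameterized neural networks. LOD, 2020.
- Czarnecki, W. M. et al. Sobolev training for neural networks. NeurIPS, 2017.
- d'Ascoli, S., Sagun, L. and Biroli, G. Triple descent and the two kinds of overfitting. NeurIPS, 2020.
- Defilippis, L., Loureiro, B. and Misiakiewicz, T. Dimension-free deterministic equivalents and scaling laws for random feature regression. NeurIPS, 2024.
- El Karoui, N. The spectrum of kernel random matrices. Ann. Statist., 2010.
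- Fisher, K., Li, M. T. C., Marzouk, Y. and Schorlepp, T. Precise asymptotic analysis of Sobolev training for random feature models. arXiv:2511.03050, 2025.
- Ghorbani, B., Mei, S., Misiakiewicz, T. and Montanari, A. Linearized two-layers neural networks in high dimension. Ann. Statist., 2021.
- Hall, P. and Yatchew, A. Nonparametric estimation when data on derivatives are available. Ann. Statist., 2007.
- Hu, H. and Lu, Y. M. Universality laws for high-dimensional learning with random features. IEEE Trans. Inf. Theory, 2023.
- Hu, H., Lu, Y. M. and Misiakiewicz, T. Asymptotics of random feature regression beyond the linear scaling regime. arXiv:2403.08160, 2024.
- Jacot, A., Şimşek, B., Spadaro, F., Hongler, C. and Gabriel, F. Implicit regularization of random feature models. ICML, 2020.
- Louart, C., Liao, Z. and Couillet, R. A random matrix approach to neural networks. Ann. Appl. Probab., 2018.
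- Mei, S. and Montanari, A. The generalization error of random features regression. Comm. Pure Appl. Math., 2022.
- Mei, S., Misiakiewicz, T. and Montanari, A. Generalization error of random feature and kernel methods. Appl. Comput. Harmon. Anal., 2022.
- Meng, X., Yao, J. and Cao, Y. Multiple descent in the multiple random feature model. JMLR, 2024.
- Misiakiewicz, T. Spectrum of inner-product kernel matrices in the polynomial regime and multiple descent phenomenon in kernel ridge regression. arXiv:2204.10425, 2022.
- Tikhomirov, K. Sample covariance matrices of heavy-tailed distributions. IMRN, 2018.
- Tropp, J. A. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Xiao, L., Hu, H., Misiakiewicz, T., Lu, Y. M. and Pennington, J. Precise learning curves and higher-order scalings for dot-product kernel regression. NeurIPS, 2022.

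# Supplemental Material

The positive constants $L$ and $c$ may change from line to line, but they do not depend on $d$ or on the degree $k$. An event holds with overwhelming probability (w.o.p.) if it fails with probability $O(d^{-D})$ for every $D$. The complement of such an event contributes negligibly to the expectation of any variable with polynomially bounded moments. We write $\overline{\operatorname{tr}}$ for the normalized trace and $X$ for the input matrix.

Besides the Efron–Stein inequality, we use the following results.

- **(F1)** Let $\xi$ be standard Gaussian or uniform on the sphere of radius $\sqrt d$. A $1$-Lipschitz function of $\xi$ has sub-Gaussian deviations with an absolute constant. Also, $\|X\|^2\le L(n+d)$ w.o.p. (Vershynin, 2018).
- **(F2)** A polynomial of bounded degree on the sphere satisfies $\mathbb E|f|^4\le L(\mathbb E|f|^2)^2$ (Beckner, 1992). Minkowski's inequality extends this to vector-valued polynomials.
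- **(F3)** If $S$ is a sum of independent orthogonal projections in dimension $B$, then $\mathbb P(\|S\|\ge u)\le B(e\|\mathbb ES\|/u)^u$ for $u\ge e\|\mathbb ES\|$ (Tropp, 2012). For polynomial $B$, it follows that $\|S\|\le6\|\mathbb ES\|+\log^2d$ w.o.p.
- **(F4)** Take at least $2B$ i.i.d. centered isotropic vectors of norm $\sqrt B$ in $\mathbb R^B$, whose one-dimensional marginals have bounded fourth moments. Their sample covariance has norm at most $L$ with probability at least $1-1/B$ (Tikhomirov, 2018, Theorem 1).
- **(F5)** The numbers $\mu_{k,d}^2=\|P_k\sigma_w\|^2$ tend to $\mu_k^2$ for fixed $k$ (Ghorbani et al., 2021).

Since $w\cdot x$ is asymptotically Gaussian, we also have $\|\sigma_w\|^2\to\sum_k\mu_k^2$ and $\|\nabla\sigma_w\|^2\to\sum_kk\mu_k^2$. Hence $\sum_{k>s}e_k^q\mu_{k,d}^2\to\eta_q$.

## S1. Deterministic equivalents

### S1.1. The resolvent

Let $\mathcal H$ be a separable Hilbert space and let $p$ be fixed. Call a random linear map $\varphi:\mathbb R^p\to\mathcal H$ *concentrated* if each moment of $\|\varphi\|$ is bounded and, uniformly over deterministic $0\preceq A\preceq I$,
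$$\|\varphi^*A\varphi-\mathbb E\varphi^*A\varphi\|\le d^{-c}\quad\text{w.o.p.}$$

**Lemma S1.** Let $\varphi_1,\dots,\varphi_N$ be independent copies of a concentrated $\varphi$, with $d^c\le N\le d^{1/c}$. Put
$$R=\Big(I+\sum_j\varphi_j\varphi_j^*\Big)^{-1},\qquad R(K)=\big(I+N\,\mathbb E\varphi K^{-1}\varphi^*\big)^{-1},\qquad\Phi(K)=\mathbb E\varphi^*R(K)\varphi.$$
The equation $K=I+\Phi(K)$ has a unique solution $K\succeq I$, and $\mathbb E\langle v,(R-R(K))v\rangle^2\le Ld^{-c}$ for all unit vectors $v$.

*Proof.* Write $\epsilon$ for any bound of the form $Ld^{-c}$. Let $R_-$ be the resolvent without $\varphi=\varphi_1$, and let $\hat K=I+\varphi^*R_-\varphi$. Then $\varphi^*R_-=\hat K\varphi^*R$. Exchangeability gives
$$N\,\mathbb E|\varphi^*Rv|^2=\mathbb E\langle v,(R-R^2)v\rangle\le1.\tag{S1}$$

*Variance.* The increment $\delta=\langle v,(R_--R)v\rangle\in[0,1]$ has two expressions,
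$$\delta=\langle\varphi^*Rv,\hat K\varphi^*Rv\rangle=\operatorname{tr}\big(\hat K^{-1}\varphi^*R_-vv^*R_-\varphi\big).$$
The first gives $\mathbb E\delta\le L/N$, because $\|\hat K\|\le L$ w.o.p. Given $R_-$, the second is a locally Lipschitz function of two concentrated forms. So if $\delta'$ is obtained by resampling $\varphi$, then $|\delta-\delta'|\le\epsilon$ w.o.p. By Efron–Stein,
$$\operatorname{Var}\langle v,Rv\rangle\le\tfrac N2\mathbb E(\delta-\delta')^2\le N\epsilon\,\mathbb E\delta+\epsilon\le L\epsilon.$$
The same holds for $R_-$. The quadratic forms of $K_-=\mathbb E[\hat K\mid R_-]$ pair $R_-$ with positive operators of bounded trace. Thus $\mathbb E\|K_--\bar K\|^2\le\epsilon$, where $\bar K=\mathbb E\hat K$.

*Mean.* Let $\bar R=R(\bar K)$. The resolvent identity gives
$$\mathbb ER-\bar R=N\,\mathbb E\big[\bar R\varphi\bar K^{-1}(\hat K-\bar K)\varphi^*R\big]+(I-\bar R)\,\mathbb E(R-R_-).$$
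The last term has norm at most $L/N$. By Cauchy–Schwarz and (S1), the square of the quadratic form of the first term is at most
$$N\,\mathbb E\big[|\varphi^*\bar Rv|^2\|\hat K-\bar K\|^2\big].$$
Now $N\mathbb E|\varphi^*\bar Rv|^2\le\|\bar K\|\le L$. Moreover, $\|\hat K-K_-\|\le\epsilon$ w.o.p., and $K_-$ is independent of $\varphi$. Hence $\|\mathbb ER-\bar R\|\le\epsilon$, and so $\|\bar K-I-\Phi(\bar K)\|\le\epsilon$.

*Stability.* The map $\Phi$ is continuous, increasing and bounded, so iterating from $I$ produces a solution. For $\alpha\ge1$ we have $R(\alpha K)\preceq\alpha R(K)$. Suppose $K$ and $K'$ both solve the equation up to $\epsilon$, and let $\alpha$ be minimal with $K\preceq\alpha K'$. If $\alpha\ge1$, then
$$K\preceq(1+\epsilon)I+\alpha\Phi(K')\preceq\alpha K'-\big(\alpha(1-\epsilon)-1-\epsilon\big)I .$$
Minimality forces $\alpha\le(1+\epsilon)/(1-\epsilon)$. Exchanging $K$ and $K'$ gives both uniqueness and $\|\bar R-R(K)\|\le L\epsilon$. ∎

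### S1.2. Checking concentration

Suppose that $\mathbb E\|\varphi\|^2\le L$ and $\|\varphi-\varphi^\circ\|\le\varrho$. Suppose also that $\varphi^\circ$ and $\varrho$ are $d^{-c}$-Lipschitz functions of $\xi$, and that $\mathbb E\varrho^2\le d^{-2c}$. Then $\varphi$ is concentrated. Indeed, by (F1), w.o.p. $\varrho\le2d^{-c/2}$ and $|A^{1/2}\varphi^\circ u|$ is within $d^{-c/2}$ of its root mean square, for any fixed unit vector $u$. Squaring and polarizing in $u$ gives the claim. The moment bounds also follow from (F1).

To handle jumps of $\sigma'$, take $\delta\in(0,1)$. There are bounded $L/\delta$-Lipschitz functions $h,h_1$ with $|\sigma'-h|\le h_1$, such that $h_1$ is supported within $2\delta$ of the jumps. We obtain $\varphi^\circ$ by replacing $\sigma'$ with $h$, and we build $\varrho$ from $h_1$.

### S1.3. Differentiating the objective

Let $\mathcal L\ge0$ be a strictly convex quadratic with Hessian $2H$ and minimizer $\hat a$. Let $\mathcal E(a)=|Ua-b|^2$ with $U^*U\preceq\Lambda H$, and put $V(t)=\min_a(\mathcal L+t\mathcal E)$. With $z=U\hat a-b$, direct minimization gives
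$$V(t)-V(0)=t\langle z,(I+tUH^{-1}U^*)^{-1}z\rangle.$$
Taking $t=1$ shows that $\mathcal E(\hat a)\le(1+\Lambda)V(1)$. Therefore
$$0\le\mathcal E(\hat a)-\frac{V(t)-V(0)}t\le t\Lambda(1+\Lambda)V(1).\tag{S2}$$

## S2. Harmonic structure of the observations

### S2.1. Decomposition by degree

Fix $t\in[0,1]$ and define
$$Tf=\Big(n^{-1/2}\big(f(x_i)\big)_i,\ \ (\tau/n)^{1/2}\big(\nabla f(x_i)\big)_i,\ \ \sqrt t\sum_{k\ge s}e_k^{r/2}P_kf\Big).$$
Let $\Pi_0,\Pi_1$ project onto the first two components. Let $Z_k$ be the restriction of $T$ to $\mathcal Y_k$, and put $Q_k=Z_kZ_k^*/B_k$. Let $Y$ be $Tf_*$ with the noisy labels in its first two components.

The estimator is equivariant under rotations, and the laws of the inputs, weights and noise are invariant. We may therefore apply an independent Haar rotation to $f_*$ without changing any expected error. The $\mathcal Y_k$ are inequivalent irreducible representations of $O(d)$. Conditionally on $X$, Schur's lemma gives
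$$C:=\mathbb E\,T\sigma_w(T\sigma_w)^*=\sum_k\mu_{k,d}^2Q_k,\qquad C_*:=\mathbb E\,YY^*=\sum_k\|P_kf_*\|^2Q_k+\sum_q\frac{\tau_q\nu_q}{m_q}\Pi_q .$$

For $k\ge1$, define maps $\Psi_0(x),\Psi_1(x)$ into $\mathcal Y_k$ through their adjoints,
$$\Psi_0(x)^*f=B_k^{-1/2}f(x),\qquad\Psi_1(x)^*f=\Big(\frac{d-1}{e_kB_k}\Big)^{1/2}\nabla f(x).$$
Their joint Gram matrix commutes with the orthogonal maps that fix $x$. It is therefore block diagonal with scalar blocks, and taking traces shows that it is the identity. Put $p_0=1$ and $p_1=d-1$. Then $\Psi_q\Psi_q^*$ is a projection of rank $p_q$ with mean $(p_q/B_k)I$, and
$$Z_k^*\Pi_qZ_k=\tau_qe_k^q\,\frac{B_k}{m_q}\sum_i\Psi_q(x_i)\Psi_q(x_i)^*.\tag{S3}$$
In particular, $\operatorname{tr}C$ and $\operatorname{tr}C_*$ are at most $L$ for every $X$.

For $k\ge s$, separate the blocks that pair a sample with itself:
$$Q_k=D_k+O_k,\qquad D_k=\sum_q\frac{\tau_qe_k^q}{m_q}\Pi_q .$$
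To bound $O_k$, write $Z_k^*Z_k=\sum_{i=0}^nG_i$, where $G_0=te_k^rI$ and $G_i$ is the contribution of sample $i$. Then $B_k^2\|O_k\|_F^2=\operatorname{tr}G_0^2+\sum_{i\ne j}\operatorname{tr}G_iG_j$. By independence, its mean is at most $\operatorname{tr}(\mathbb EZ_k^*Z_k)^2$. Thus
$$\operatorname{tr}O_k=te_k^r,\qquad\mathbb E\|O_k\|_F^2\le Le_k^2/B_k.\tag{S4}$$

### S2.2. Proof of Proposition 1

Write $B=B_s$, $p=p_q$, $y=B/m_q$ and $\Psi_{(i)}=\Psi_q(x_i)$. Then $S_q=y\sum_i\Psi_{(i)}\Psi_{(i)}^*$, and independence gives
$$\mathbb E\,\overline{\operatorname{tr}}(S_q-I)^2\le y.\tag{S5}$$
This settles the case $y\to0$, which includes $(s,q)=(1,1)$. Assume from now on that $y$ has a positive limit.

*The case $(s,q)\ne(2,1)$.* Here $p^2/B\to0$. Fix $z>0$, let $G=(z+S_q)^{-1}$, and let $G_-$ omit the first sample. By Schur's lemma, $\mathbb EG=gI$ and $\mathbb EG_-=g_-I$. The difference $G-G_-$ has rank at most $p$, so $|g-g_-|\le p/(Bz)$.

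Let $\Psi$ be any deterministic isometry from $\mathbb R^p$ into $\mathcal Y_s$. Efron–Stein and the Woodbury identity give
$$\mathbb E\|\Psi^*(G-gI)\Psi\|_F^2\le ny^2\,\mathbb E\|\Psi^*G_-\Psi_{(1)}\|_F^4.$$
In ambient coordinates and given $G_-$, the matrix on the right is a polynomial in $x_1$ of degree at most $s+1$. Its mean square norm is at most $p^2/(Bz^2)$. By (F2), the right side is at most $Lnp^4/B^2=o(p)$.

Apply this estimate to the last $n-1$ samples, with $\Psi=\Psi_{(1)}$. The matrix $\Gamma=\Psi_{(1)}^*G_-\Psi_{(1)}$ then satisfies $\mathbb E\|\Gamma-gI\|_F^2=o(p)$. Consequently,
$$1-zg=\mathbb E\,\overline{\operatorname{tr}}\,S_qG=\frac1p\,\mathbb E\operatorname{tr}\Gamma(I+y\Gamma)^{-1}=\frac g{1+yg}+o(1).$$
This is the Marchenko–Pastur equation, which has one positive root. Efron–Stein also gives $\operatorname{Var}(\overline{\operatorname{tr}}\,G)\le n(p/Bz)^2\to0$, and the claim follows.

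*The case $(s,q)=(2,1)$.* The elements of $\mathcal Y_2$ are $f(x)=x^\top Hx$, with $H$ symmetric and traceless. They satisfy
$$\|f\|^2=\frac{2d}{d+2}\|H\|_F^2,\qquad|\nabla f(x)|^2=4|Hx|^2-\frac4df(x)^2.$$
Let $\hat\Sigma=\frac1n\sum_ix_ix_i^\top$. It follows that $S_1+\frac2dS_0$ is $\frac{d+2}d$ times the compression of
$$H\mapsto(\hat\Sigma H+H\hat\Sigma)/2$$
to traceless matrices. The eigenvalues of this map are the averages of pairs of eigenvalues of $\hat\Sigma$. The compression removes one dimension and $S_0$ has rank at most $n=o(B_2)$, so neither affects the limit. Finally, $d/n\to2\phi_1/\theta$, and the spectrum of $\hat\Sigma$ tends to $\mathrm{MP}(2\phi_1/\theta)$. ∎

## S3. Exact asymptotics for the training error

Let $\mathcal L$ be the objective (1), and let $\mathcal E(a)=\sum_{k\ge s}e_k^r\|P_k(f_a-f_*)\|^2$. Put $\varphi=(M/\gamma N)^{1/2}T\sigma_w$. In the notation of Sec. S1,
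$$V(t)=\min_a\Big\{|Tf_a-Y|^2+\frac{\gamma N}M|a|^2\Big\}=\langle Y,RY\rangle .$$

### S3.1. Averaging over neurons

Condition on an $X$ with $\|X\|^2\le L(n+d)$. Let $\varpi$ be the sum of the empirical and the uniform input measures. Then $\varphi$ is the image, under a fixed linear map of norm at most $L$, of the function
$$x\mapsto\big(\sigma(w\cdot x),\,\sigma'(w\cdot x)w\big)\in L^2(\varpi;\mathbb R^{1+d}).$$
Apply Sec. S1.2 with $\xi=\sqrt d\,w$ and $\varrho=L\|h_1(w\cdot x)\|_{L^2(\varpi)}$. The Lipschitz constants are at most $L\delta^{-1}(1/d+1/n)^{1/2}$, and $\mathbb E\varrho^2\le L\delta$. Taking $\delta$ to be a small negative power of $d$ shows that $\varphi$ is concentrated.

Let $A(\kappa)=(I+MC/\kappa)^{-1}$. Lemma S1, with $\kappa_d=\gamma K$, yields
$$\mathbb E[V(t)\mid X]=\operatorname{tr}C_*A(\kappa_d)+o(1),\qquad\kappa_d=\gamma+\frac MN\operatorname{tr}CA(\kappa_d).\tag{S6}$$

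### S3.2. Averaging over inputs

**Lemma S2.** For fixed $\kappa>0$, $\operatorname{tr}CA(\kappa)\to J(\kappa,t)$ and $\operatorname{tr}C_*A(\kappa)\to J^*(\kappa,t)$ in probability.

*Proof.* The first claim is the second for a noiseless single-neuron target. In this proof, $\zeta,\eta_q,\phi_q,\theta,b_q$ take their finite-$d$ values. Terms of degree $s$ are absent when $s$ is not an integer.

*Low degrees.* For $k<s$, the inequality $C\succeq\mu_{k,d}^2Q_k$ gives $\operatorname{tr}Q_kA\le\kappa B_k/(M\mu_{k,d}^2)\to0$.

*High degrees.* We have $\|I-A\|_F^2\le M\operatorname{tr}C/\kappa\le LM$. By (S4), uniformly in $k>s$,
$$\mathbb E|\operatorname{tr}O_kA-te_k^r|\le Le_k\sqrt{M/B_k}=o(1)\,e_k .$$
Summing against $\|P_kf_*\|^2$ gives the term $t\eta_r^*$. It remains to prove that
$$\operatorname{tr}\Pi_qA/m_q\to\pi_q,\qquad\operatorname{tr}Q_sA\to\chi.\tag{S7}$$

*Simplifying the resolvent.* Let $A'$ be $A$ with $C$ replaced by $\zeta Q_s+\sum_q\tau_q\eta_q\Pi_q/m_q$. This replacement removes the low degrees, which have rank $o(M)$. It also removes $\sum_{k>s}\mu_{k,d}^2O_k$, which has Frobenius norm $o_P(M^{-1/2})$. Hence
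$$\|A-A'\|_F=o_P(\sqrt M).$$
Now $\|O_s\|_F=O_P(M^{-1/2})$ and $\|\Pi_q/m_q\|_F=m_q^{-1/2}$. We may therefore use $A'$ in (S7) whenever $\phi_0$ stays bounded.

If $\phi_0\to\infty$, only the term $\operatorname{tr}\Pi_0A/n$ needs another argument. Choose a fixed $k_1>s$ with $\mu_{k_1}\neq0$, so large that $M\|O_{k_1}\|_F\to0$ in probability. With probability tending to one,
$$A\preceq\Big(\tfrac12I+\frac{M\mu_{k_1,d}^2}{\kappa n}\Pi_0\Big)^{-1}.$$
Thus $\operatorname{tr}\Pi_0A/n\to0$. Also $\operatorname{tr}\Pi_0A'/n\le b_0\to0$, so the replacement is again valid.

*The critical degree.* Let $\mathcal D$ act as $b_0,b_1,1$ on the three components, and put
$$U=Z_s^*\mathcal DZ_s=te_s^r+b_0S_0+\tau e_sb_1S_1.$$
The Woodbury identity gives $A'=\mathcal D-\theta\zeta\,\mathcal DZ_s(\kappa+\theta\zeta U)^{-1}Z_s^*\mathcal D$. Therefore
$$\operatorname{tr}Q_sA'=\overline{\operatorname{tr}}\,\kappa U(\kappa+\theta\zeta U)^{-1},\qquad\frac{\operatorname{tr}\Pi_qA'}{m_q}=b_q-\phi_q\tau_qe_s^q\zeta b_q^2\,\overline{\operatorname{tr}}\,S_q(\kappa+\theta\zeta U)^{-1}.$$
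If $\phi_0$ stays bounded, then $\phi_1\to0$, and (S5) lets us replace $S_1$ by $I$. Otherwise $b_0S_0$ has rank $o(B_s)$ and vanishing normalized trace, so it can be dropped. In either case only one random operator remains. Proposition 1, together with the second-moment bound (S5), gives (2). ∎

### S3.3. The limiting objective

The function $J(\cdot,t)$ is a limit of uniformly bounded, nonnegative, concave functions of $\kappa$. Hence $(\gamma+\psi J)/\kappa$ decreases strictly from $\infty$ to $0$. So $\kappa=\gamma+\psi J(\kappa,t)$ has a unique root $\kappa(t)$, and $\kappa_d\to\kappa(t)$ in probability. Concavity gives $\kappa\partial_\kappa J\le J$, which proves $1-\psi\partial_\kappa J\ge\gamma/\kappa$.

The trace $\operatorname{tr}C_*A(\kappa)$ is monotone in $\kappa$, and $\mathbb E[V(t)\mid X]\le\operatorname{tr}C_*\le L$ for every $X$. Eqn. (S6) now gives
$$\mathbb EV(t)\to J^*(\kappa(t),t).\tag{S8}$$
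By the implicit function theorem, the right side is differentiable in $\gamma$ and $t$, including at $t=0$.

Finally, $\mathbb EV(0)$ is concave in $\gamma$, so its derivative converges as well. The formula for the training error follows from $E_{\rm train}=(1-\gamma\partial_\gamma)\mathbb EV(0)$.

## S4. Exact asymptotics for the test error

### S4.1. Degrees at least $s$

The function $P_k\sigma_w$ is zonal, so it equals $\pm\mu_{k,d}\Psi_0(\sqrt d\,w)$. Let $W_k$ be the Gram matrix of the $N$ unit vectors $\Psi_0(\sqrt d\,w_j)\in\mathcal Y_k$. Because of the ridge term, (S2) holds with
$$\Lambda=\frac M{\gamma N}\sum_{k\ge s}e_k^r\mu_{k,d}^2\|W_k\| .$$

We claim that $\mathbb E\Lambda^2\le L$. Split the neurons into $\lceil N/M\rceil$ groups. By Minkowski's inequality, it suffices to show $\mathbb E\|W_k\|^2\le L$ for a group of at most $M$ neurons.

- If $B_k\ge M^2$, then $\mathbb E\|W_k-I\|_F^2\le M^2/B_k\le1$.
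- Otherwise $k$ is bounded, and we may enlarge the group to $LB_k$ neurons. By (F2) and (F4), $\|W_k\|\le L$ with probability at least $1-1/B_k$. By (F3), $\|W_k\|\le L\log^2d$ w.o.p. Together these bound the second moment.

We have $V(1)\le|Y|^2$, where $Y$ is taken at $t=1$. This bound has finite mean and is independent of $\Lambda$. The expectation of the right side of (S2) is therefore at most $Lt$. Letting $d\to\infty$ and then $t\to0$ in (S8) gives
$$\mathbb E\mathcal E(\hat a)\to\frac d{dt}J^*(\kappa(t),t)\Big|_{t=0}=\partial_tJ^*+\partial_\kappa J^*\,\frac{\psi\,\partial_tJ}{1-\psi\,\partial_\kappa J}.$$

### S4.2. Degrees below $s$

Put $P=P_{<s}$ and $t=0$. To finish the proof of Theorem 1, we show that $\mathbb E\|P(\hat f-f_*)\|^2\to0$.

The normal equations give $P\hat f=HY$, where $H$ minimizes
$$\mathcal G_N(H)=\sum_{j\le N}\|HT\sigma_{w_j}-P\sigma_{w_j}\|^2+\frac{\gamma N}M\|H\|_F^2$$
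over linear maps into the range of $P$. Comparison with the zero map shows that $\|H\|_F^2\le LM$ always.

*A competitor.* Let
$$H_0=Z_0^*\Pi_0+\sum_{1\le k<s}(\tau e_k)^{-1}Z_k^*\Pi_1.$$
For fixed $f$, the function $H_0Tf$ is an average of $n$ independent terms with mean $Pf$. Its constant component has variance at most $\|f\|^2/n$. Since $\Psi_1$ is an isometry, its component of degree $k$ has total variance at most $B_k\|\nabla f\|^2/(e_km_1)$. By (S3), $\|H_0\|_F^2\le L\sum_{k<s}B_k$. Hence
$$\mathbb E\mathcal G_N(H)\le LN\delta,\qquad\mathbb E\|H\|_F^2\le LM\delta,\qquad\delta:=\frac1n+\frac1M\sum_{k<s}B_k\le Ld^{-c}.$$

*A fresh neuron.* Add one more neuron $w$, keep the penalty fixed, and let $H^+$ be the new minimizer. The same competitor and exchangeability give $\mathbb E\|H^+T\sigma_w-P\sigma_w\|^2\le L\delta$. The residual of $H$ at $w$ equals that of $H^+$ multiplied by $1+\langle\varphi,R\varphi\rangle$. This factor is at most $L$ w.o.p. Averaging over $w$, we obtain
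$$\sum_k\mu_{k,d}^2\epsilon_k\le L\delta,\qquad\epsilon_k:=\frac1{B_k}\mathbb E\big\|(HT-P)|_{\mathcal Y_k}\big\|_F^2.\tag{S9}$$

*Other targets and noise.* Put $h_q=\mathbb E\|H\Pi_q\|_F^2/m_q$. Then
$$\mathbb E\|P(\hat f-f_*)\|^2=\sum_k\|P_kf_*\|^2\epsilon_k+\sum_q\tau_q\nu_qh_q.\tag{S10}$$
Since $m_1\ge M$, we have $h_1\le L\delta$. For $k<s$, Assumption 2 and (S9) give $\epsilon_k\le L\delta$. For $k\ge s$, we use $\epsilon_k=\mathbb E\operatorname{tr}HQ_kH^*$.

Choose a fixed $k_1>s$ with $\mu_{k_1}\ne0$ and $M/\sqrt{B_{k_1}}\le\delta$. For $k\ge k_1$, eqn. (S4) and the bound $\|H\|_F^2\le LM$ give
$$|\epsilon_k-h_0-\tau e_kh_1|\le Le_k\delta.$$
Taking $k=k_1$ and using (S9) shows that $h_0\le L\delta$. It follows that $\epsilon_k\le Le_k\delta$ for every $k\ge k_1$.

For $s\le k<k_1$, use $Q_k\preceq2\sum_q\Pi_qQ_k\Pi_q$. By (S3) and (F3), w.o.p.
$$\|\Pi_qQ_k\Pi_q\|\le L\big(1/M+\log^2d/m_q\big).$$
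Hence $\epsilon_k\le L\delta\log^2d$. By Assumption 3, the right side of (S10) is at most $L\delta\log^2d$, which tends to zero. This proves Theorem 1. ∎

## S5. Gaussian universality for sketched gradients

Let $W$ be the matrix of weights. With probability tending to one, $\|W\|\le L$ and $|v_l|^2\le2d$, and every weight $w$, including $w_*$, satisfies $\frac12\le|w|\le2$ and $|v_l\cdot w|\le\log d$. Condition on $\mathcal F$ and on this event. Then $\mathbb E\|\Xi\|_F^2\le Ln$.

*Covariance.* Let $g_j$ be jointly Gaussian standard variables with correlation matrix $\Gamma$. Schur's product inequality gives $\|\Gamma^{\odot k}\|\le\|\Gamma\|$ for $k\ge1$. Expanding in Hermite polynomials, we get
$$\operatorname{Var}\sum_jh_j(g_j)\le\|\Gamma\|\sum_j\operatorname{Var}h_j(g_j).$$
Thus the feature part of each column of $\Xi$ has covariance of norm at most $L\log^2d$. The labels have variance at most $L\log^2d$ as well. Since $p$ is fixed, the same bound holds for the covariance of all of $\Xi$.

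*Concentration.* In the Gaussian model, this bound and Sec. S1.2 show that $\Xi/\sqrt n$ is concentrated. In the sketched model, apply Sec. S1.2 to the feature rows with $\xi=x$. The Lipschitz constants are at most $L\log d/(\delta\sqrt n)$, and $\mathbb E\varrho^2\le L\delta\log^2d$. The label row of $\Xi/\sqrt n$ has bounded moments and has norm at most $d^{-1/3}$, both w.o.p. and in root mean square. It therefore does not affect concentration.

*The objective.* Write $\mathcal E(a)=(a,-1)^\top\Sigma(a,-1)$, where $0\preceq\Sigma\preceq L\,\mathbb E\Xi\Xi^\top$. Let $D_t=\operatorname{diag}(\lambda I_N,1)+t\Sigma$, and let $\mathbf e$ be the last coordinate vector. The Schur complement formula gives
$$\frac1{1+V(t)}=\Big\langle\mathbf e,\Big(D_t+\frac1n\sum_i\Xi_i\Xi_i^\top\Big)^{-1}\mathbf e\Big\rangle .$$
Apply Lemma S1 to the $n$ maps $D_t^{-1/2}\Xi_i/\sqrt n$. Their deterministic equivalent depends only on second moments, so the two models share it. Comparison with $a=0$ gives $V(1)=O_P(\log^2d)$. Hence there are $c_1>0$ and an $\mathcal F$-measurable $\bar V$ such that, in both models,
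$$V(t)=\bar V(t)+O_P(d^{-c_1})$$
along any deterministic sequence $t\in[0,1]$.

*The derivative.* Let $\bar\Xi$ be the mean of $\Xi$ and $\hat\Xi$ its sample mean. Then $\mathbb E\|\hat\Xi-\bar\Xi\|_F^2\le L$, and
$$\mathbb E\Xi\Xi^\top\preceq\bar\Xi\bar\Xi^\top+L\log^2d\;I\preceq\frac2n\sum_i\Xi_i\Xi_i^\top+O_P(\log^2d)\,I .$$
So (S2) holds with $\Lambda=O_P(\log^2d)$. Take $t=d^{-c_1/2}$ and $\bar{\mathcal E}=(\bar V(t)-\bar V(0))/t$. In both models,
$$\mathcal E(\hat a)-\bar{\mathcal E}=O_P(d^{-c_1/2}\log^6d),$$
which proves Theorem 2. ∎
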